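# Worst-Case Sub-Nyquist USF Spectral Estimation: log K Channels for Uniqueness, √K Channels for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank of slow modulo analog-to-digital converters (ADCs) folds a signal in both amplitude and frequency. The known four-channel guarantee in the Unlimited Sensing Framework (USF) fails when frequencies share an alias. We determine how many uniform channels are needed when such collisions are allowed. Our signals are real, zero-mean sums of at most $K$ complex exponentials with unrestricted amplitudes and frequencies. Without noise, exactly $\lfloor\log_2K\rfloor+2$ channels are needed, and one common threshold and $4K$ samples per channel suffice. Our main result concerns noise. For unlimited records, peak noise below half the threshold and $L\ge2\log_2(2K)$ channels, the best worst-case ratio of RMS error to RMS noise is $\Theta(1+\sqrt K/L)$. Thus order $\sqrt K$ channels are necessary and sufficient for a noise gain independent of $K$. For signals with a known frequency band and dynamic range $A$, and $L\ge8\log_2(4K)$, the same upper bound holds for the windowed error from finite records with $O(\log K+\log\log (4A))$ bits per sample. These records have polynomial length when $L$ is at least a fixed power of $K$. The guarantees apply to every estimate consistent with the data. No efficient decoder is claimed.

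**Index Terms:** aliasing collisions, multi-rate sampling, noise gain, spectral estimation, unlimited sampling.

## I. Introduction

Sub-Nyquist spectral estimation seeks the parameters of

$$g(t)=\sum_{k=0}^{K-1}c_ke^{\jmath2\pi f_kt}\tag{1}$$

from converters that run far below the largest $|f_k|$. A single slow converter cannot do this, so several are used in parallel. Each needs its own clock and analog circuitry, which makes the number of channels a basic measure of cost.

**The Unlimited Sensing Framework.** A modulo ADC folds its input into $[-\lambda,\lambda)$ before sampling and therefore never saturates [2]. Guo, Zhu and Bhandari [1] combined this with sub-Nyquist sampling. Their four channels use two thresholds and two sampling grids, $nT$ and $nT+T_d$. They recover $K$ frequencies from $6K+4$ samples at any rate $1/T$, and they name fewer channels and robustness guarantees among the open directions.

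Their proof applies Prony's method to the aliased frequencies and tacitly takes these to be distinct. The assumption cannot be dropped. With $\varphi=2\pi T_d/T$, the signals

$$\cos(\pi t/T-\varphi)\qquad\text{and}\qquad\cos(3\pi t/T-\varphi)$$

agree on both grids, although both satisfy the hypotheses of [1, Theorem 1] when $T_d\le T/3$. This paper asks how many channels are needed to recover *every* signal (1), and how many are needed to do so robustly.

**Related Works.** The sample count of [1] was lowered to $6K$ in [3]. These methods, like [4], [5], undo the amplitude folding by comparing different thresholds. Stability of modulo sampling for bandlimited signals is studied in [6].

For conventional ADCs with a common rate, the number of channels must be proportional to $K$ [7], [8]. Cuyt and Lee [9] resolve collisions by adding shifted grids of this kind. Channels with different rates perform well empirically [10], but the worst-case guarantees in [11], [12] again use a number of rates at least proportional to $K$.

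Several of our tools have earlier sources.

- The signal with $2^L$ terms that is invisible to $L$ channels is the switching component of discrete tomography (see [13]). For unfolded data, the matching count is essentially the minimum distance of a product of parity checks. We claim no novelty for either fact.
- Lemma 1 is the $\ell_1$ inequality for expanders [14], adapted to allow erasures.
- Our noise converse resembles the tree vectors used against sparse matrices in [15].
- Random sub-sampling gives a square-root saving for list recovery in [16], and property (H2) below is a form of perfect hashing [17].
- The pigeonhole step in Lemma 4 goes back to Thue and Pisot (see [18]).

**Technical Challenges and Motivation.** Each kind of folding hides signals from a channel. Domain folding hides components that share an alias and cancel. Range folding hides components whose samples are multiples of $2\lambda$, however large they are. With one threshold per clock, no channel can be unfolded alone. Noise adds a third difficulty: many weak tones can mask one strong tone in all channels at once.

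**Contributions.** We consider real, zero-mean signals and $L$ uniform channels, each with one modulo ADC.

- **C1: Uniqueness.** With no limits on amplitude or frequency, the least number of channels is $\lfloor\log_2K\rfloor+2$. It is attained with explicit rates, arbitrary thresholds and $4K$ samples per channel (Theorem 1). Amplitude folding costs no extra channel.
- **C2: The noise law.** For the same signals, unlimited records and peak noise below half the threshold, the best noise gain is $\Theta(1+\sqrt K/L)$ whenever $L\ge2\log_2(2K)$ (Theorem 2). The lower bound holds for all rates and delays, even with ideal linear ADCs.
- **C3: Finite resources.** Under band and amplitude limits, with $L\ge8\log_2(4K)$ and a smaller peak noise, random rates attain the same upper bound from finitely many quantized samples (Theorem 3).

**Notation.** We write $\mathbb I_L=\{0,\dots,L-1\}$. The operator $\mathscr M_\lambda$ returns the representative modulo $2\lambda$ in $[-\lambda,\lambda)$. The Fourier transform is $\widehat\phi(f)=\int\phi(t)e^{-\jmath2\pi ft}dt$. Throughout, $K\ge2$ is even. The class $\mathcal S_K$ consists of the real signals (1) with at most $K$ distinct real frequencies, all nonzero. Equivalently, these are sums of at most $K/2$ real tones. The RMS value of such a sum is $\|g\|=(\sum_k|c_k|^2)^{1/2}$. Rates are *independent* if they are linearly independent over $\mathbb Q$.

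## II. Sub-Nyquist USF Spectral Estimation with Collisions

**Problem Statement.** A *front-end* consists of $L$ channels with rates $F_l>0$, delays $\tau_l\in\mathbb R$ and thresholds $\lambda_l>0$, all fixed before the signal is chosen. It records

$$y_l[n]=\mathscr M_{\lambda_l}\big(g(\tau_l+n/F_l)\big),\qquad l\in\mathbb I_L.\tag{2}$$

We seek the least $L$ for which (2) determines every $g\in\mathcal S_K$.

**Simplification of the Measurements.** Let $g,\tilde g\in\mathcal S_K$ and write

$$d(t)=g(t)-\tilde g(t)=\sum_{f}x_fe^{\jmath2\pi ft}.$$

The vector $\mathbf x$ is indexed by $V=\mathbb R\setminus\{0\}$ and has at most $2K$ nonzero entries. Channel $l$ partitions $V$ into *bins*, the classes modulo $F_l$. Each bin $b$ has a node $\zeta_b=e^{\jmath2\pi f/F_l}$, $f\in b$, and different bins of a channel have different nodes. Then

$$d(\tau_l+n/F_l)=\sum_b(\mathbf A_l\mathbf x)_b\,\zeta_b^n,\qquad(\mathbf A_l\mathbf x)_b=\sum_{f\in b}x_fe^{\jmath2\pi f\tau_l}.\tag{3}$$

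**Overview of the Recovery Strategy.** We will show that range folding can conceal $(\mathbf A_l\mathbf x)_b$ only in certain bins, which we call *resonant*. We treat these bins as erased. For suitable rates, the erasures of different channels do not overlap, and the remaining bins determine $\mathbf x$.

The following general setting covers all our uses. A *bin system* is a set $V$ with $L$ partitions into bins, some of which are declared resonant, such that:

> **(H1)** Each point of $V$ lies in a resonant bin for at most one channel.

The entry $(\mathbf A_l\mathbf x)_b$ is a sum of the $x_v$, $v\in b$, with weights of modulus one. The vector $\mathbf A_l^\circ\mathbf x$ keeps only the non-resonant bins. For finite $S\subset V$, let $\pi_l(S)$ be the number of bins of channel $l$ that meet $S$, and put

$$\Delta(S)=\sum_l\big(|S|-\pi_l(S)\big),\qquad\Psi(S)=\sum_l\ \sum_{\substack{b\text{ non-resonant in channel }l\\ b\cap S\ne\emptyset}}\big(2-|b\cap S|\big).$$

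Let $\rho(S)$ count the resonant bins that meet $S$, over all channels. By (H1), $\rho(S)\le|S|$. If the sum defining $\Psi$ included the resonant bins, it would equal $L|S|-2\Delta(S)$. Each bin contributes at most $1$, so

$$\Psi(S)\ge L|S|-2\Delta(S)-\rho(S).\tag{4}$$

**Lemma 1.** *Let $\mathbf x$ have finite support. If $\Psi(S)\ge\gamma|S|$ for every $S\subset\operatorname{supp}\mathbf x$, then $\gamma\|\mathbf x\|_1\le\sum_l\|\mathbf A_l^\circ\mathbf x\|_1$.*

*Proof.* Let $S_s=\{v:|x_v|>s\}$. For every bin,

$$|(\mathbf A_l\mathbf x)_b|\ge2\max_{v\in b}|x_v|-\sum_{v\in b}|x_v|=\int_0^\infty\big(2\cdot\mathbf 1_{b\cap S_s\ne\emptyset}-|b\cap S_s|\big)\,ds.$$

Summing over the non-resonant bins gives the lower bound $\int_0^\infty\Psi(S_s)\,ds\ge\gamma\int_0^\infty|S_s|\,ds=\gamma\|\mathbf x\|_1$. ∎

We bound $\Psi$ with the edge-isoperimetric theorem for the hypercube [19]. It states that the number of edges spanned by $k$ vertices is largest for the binary expansions of $0,\dots,k-1$. This maximum $E(k)$ satisfies $E(k)\le\frac k2\log_2k$.

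**Lemma 2.** *Let the rates be independent, let $\Gamma=\sum_lF_l\mathbb Z$, and suppose $2^L>2K$. Let $\mathcal R_l$ be additive subgroups of $\mathbb R$ with*

$$\mathcal R_l\cap\mathcal R_{l'}=\{0\}\quad(l\ne l'),\qquad\mathcal R_l\cap\Gamma=F_l\mathbb Z.\tag{5}$$

*Declare a bin of channel $l$ resonant if it lies in $\mathcal R_l$. Then (H1) holds on $V=\mathbb R\setminus\{0\}$, and every $S\subset V$ with $|S|\le2K$ satisfies*

$$\Psi(S)\ge\tfrac14\big(L-\log_2(2K)\big)|S|.$$

*Proof.* The first condition in (5) gives (H1). Every bin lies in one coset of $\Gamma$, so $\Psi$ is additive over cosets. We may therefore assume that $S$ is nonempty and lies in one coset. Identify this coset with $\mathbb Z^L$. The bins of channel $l$ become the lines in direction $l$. Put $k=|S|$. Since $2^L>2K\ge4$, we have $L\ge3$ and $k\le2^L-2$.

We first show by induction that $\Delta(S)\le E(k)$. This is clear for $k=1$. For $k\ge2$, cut $S$ by a hyperplane normal to some coordinate direction into nonempty sets $S_0,S_1$ of sizes $k_0,k_1$. Only lines in that direction can meet both parts. Hence

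$$\Delta(S)\le\Delta(S_0)+\Delta(S_1)+\min(k_0,k_1)\le E(k_0)+E(k_1)+\min(k_0,k_1)\le E(k).$$

The last step follows by placing the two extremal sets in opposite facets of a cube.

Let $\partial(k)=Lk-2E(k)$, so that $\partial(k)\ge k(L-\log_2k)$. By the second condition in (5), each channel has at most one resonant bin in the coset. Thus (4) gives

$$\Psi(S)\ge\partial(k)-\min(k,L).$$

It remains to show that $\min(k,L)\le\frac34\partial(k)$. For $k=1$ this holds because $\partial(1)=L\ge3$.

Let $k\ge2$. The number $\partial(k)$ is the least edge boundary of a $k$-subset of $\{0,1\}^L$. It therefore equals $\partial(k')$, where $k'=\min(k,2^L-k)\in[2,2^{L-1}]$. The function $k'(L-\log_2k')$ is concave, so

$$\partial(k)\ge\min(2L-2,\,2^{L-1})=2L-2\ge\tfrac43L.\qquad∎$$

We can now state the noiseless result.

**Theorem 1.**

*(a) Let $L\ge\lfloor\log_2K\rfloor+2$. Suppose that the rates are independent and their ratios are algebraic, for example*

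$$F_l=2^{-l/L}f_s,\qquad l\in\mathbb I_L,$$

*with any $f_s>0$. Then, for all delays and thresholds, the samples $y_l[n]$, $n\in\mathbb I_{4K}$, determine $g$ within $\mathcal S_K$.*

*(b) If $L<\lfloor\log_2K\rfloor+2$, then every front-end gives identical samples, for all $n\in\mathbb Z$, on two different signals of $\mathcal S_K$. This remains true without amplitude folding.*

*Proof.* The condition in (a) is equivalent to $2^L>2K$. The example rates are independent because $X^L-2$ is irreducible over $\mathbb Q$. Suppose that $g$ and $\tilde g$ have the same samples.

**i) Range Unfolding.** Fix $l$. By (3),

$$z[n]=\frac{d(\tau_l+n/F_l)}{2\lambda_l}=\sum_{i=1}^ma_i\zeta_i^n,$$

where the sum runs over the $m\le2K$ bins with $(\mathbf A_l\mathbf x)_b\ne0$. The values $z[0],\dots,z[2m-1]$ are integers.

If $m\ge1$, the Hankel matrix $(z[i+i'])_{i,i'\in\mathbb I_m}$ is invertible by its Vandermonde factorization. The coefficients of $\prod_i(X-\zeta_i)$ solve Prony's linear system with this matrix and an integer right-hand side. They are therefore rational, and every $\zeta_i$ is algebraic. Consequently $\mathbf A_l^\circ\mathbf x=\mathbf 0$ when resonance is defined by the group

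$$\mathcal R_l=\{f\in\mathbb R:e^{\jmath2\pi f/F_l}\text{ is algebraic}\}.$$

**ii) Domain Unfolding.** We use the Gelfond–Schneider theorem [20]: if $\ell\ne0$, $e^\ell$ is algebraic and $\beta$ is an irrational algebraic number, then $e^{\beta\ell}$ is transcendental.

For $0\ne f\in\mathcal R_l$ and $l'\ne l$, take $\ell=\jmath2\pi f/F_l$ and $\beta=F_l/F_{l'}$. This shows that $f\notin\mathcal R_{l'}$.

For $f\in\mathcal R_l\cap\Gamma$, take $\ell=\jmath2\pi$ and the algebraic number $\beta=f/F_l$. This shows that $\beta$ is rational, and independence then gives $f\in F_l\mathbb Z$.

Thus (5) holds, and Lemmas 1 and 2 give $\mathbf x=\mathbf 0$.

**iii) Converse.** Let $2^L\le2K$. Choose positive integers $a_l$ such that each $a_lF_l$ exceeds the sum of the preceding ones. The signal

$$d(t)=\prod_l\sin\big(\pi a_lF_l(t-\tau_l)\big)$$

vanishes at every sampling instant. It consists of $2^{L-1}\le K$ real tones with distinct nonzero frequencies. Splitting these into two groups of at most $K/2$ gives $d=g-\tilde g$ with $g,\tilde g\in\mathcal S_K$. ∎

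In [1], an irrational ratio of *thresholds* removes the range folding. Here irrational ratios of *rates* remove both foldings, and all thresholds may be equal.

Different rates are essential. With a common rate $F$, a product of $2K-1$ factors $\sin(\pi F(t-\tau_l))$ has zero mean and at most $K$ real tones. At least $2K$ channels are then needed.

## III. Sub-Nyquist USF Spectral Estimation in Noise

Uniqueness does not say how far apart the measurements of two signals are. For $d=g-\tilde g$, define the folded discrepancy and its RMS value by

$$e_l[n]=\mathscr M_{\lambda_l}\big(d(\tau_l+n/F_l)\big),\qquad\varepsilon^2=\frac1L\sum_l\limsup_{M\to\infty}\frac1{2M+1}\sum_{|n|\le M}e_l[n]^2.\tag{6}$$

The *noise gain* $\kappa\in[0,\infty]$ of a front-end is the infimum of the constants $C$ such that

$$\|g-\tilde g\|\le C\varepsilon\quad\text{for all }g,\tilde g\in\mathcal S_K\text{ with }\sup_n|e_l[n]|<\lambda_l\text{ for every }l.$$

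This quantity determines the optimal estimation error up to a factor of two. Suppose that the samples are perturbed modulo $2\lambda_l$ by noise with peak below $\lambda_l/2$ and RMS value at most $\sigma$. Any $\tilde g\in\mathcal S_K$ that explains the data with such noise has error at most $2\kappa\sigma$. Conversely, the noises $-e_l/2$ and $e_l/2$ make the data of $g$ and $\tilde g$ identical. So no estimator guarantees error $C\sigma$ at all noise levels with $C<\kappa$.

Our main result determines the best possible gain.

**Theorem 2.**

*(a) Every front-end with $L$ channels has*

$$\kappa\ge\max\Big(1,\frac{\sqrt K}{4L}\Big).$$

*(b) If the rates are independent and $2^L>2K$, then for all delays and thresholds,*

$$\kappa\le3+\frac{210\sqrt K}{L-\log_2(2K)}.$$

*In particular, for $L\ge2\log_2(2K)$ the least noise gain is $\Theta(1+\sqrt K/L)$, with absolute constants.*

Lemma 1 alone would give a gain of order $\sqrt K$, however many channels were used. The factor $1/L$ comes from the first of the two sub-problems below.

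### A. Sub-Problem: Robust Domain Unfolding

A set *collides* in a channel if two of its points share a bin of that channel. Consider the following property of a bin system.

> **(H2)** Every finite $T\subset V$ collides in at most $2|T|$ channels.

This property makes no reference to amplitudes, yet it controls the energy of every vector. The reason is that if a channel loses much energy through cancellation, then a small random sample of the support is likely to collide in that channel.

**Lemma 3.** *In a bin system satisfying (H2), every finitely supported $\mathbf x$ obeys*

$$\|\mathbf x\|_2\le\frac3L\sum_l\|\mathbf A_l^\circ\mathbf x\|_2+\frac{37}L\|\mathbf x\|_1.$$

*Proof.* Normalize $\|\mathbf x\|_2=1$. Form a random set $T$ by including each $v$ independently with probability $|x_v|$. Let $p_l$ be the probability that $T$ collides in channel $l$. By (H2),

$$\sum_lp_l\le2\,\mathbb E|T|=2\|\mathbf x\|_1.\tag{7}$$

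Fix $l$. For each bin $b$ that meets the support, resonant or not, put

$$\mu_b=\sum_{v\in b}|x_v|,\qquad\nu_b=\Big(\sum_{v\in b}|x_v|^2\Big)^{1/2}\le\min(\mu_b,1).$$

Call $b$ *dominated* if $|x_v|>2\mu_b/3$ for some $v\in b$. Let $s\in[0,1]$ be the sum of $\nu_b^2$ over the bins that are not dominated.

A dominated bin has $|(\mathbf A_l\mathbf x)_b|\ge\mu_b/3\ge\nu_b/3$. Therefore

$$3\|\mathbf A_l\mathbf x\|_2\ge\sqrt{1-s}\ge1-s.\tag{8}$$

In a bin that is not dominated, list the entries by decreasing modulus. Take the shortest initial segment whose moduli sum to at least $\mu_b/3$. This sum is at most $2\mu_b/3$, because either the segment has one entry or all entries are below $\mu_b/3$. So the bin splits into two parts, each of mass at least $\mu_b/3$.

The set $T$ meets each part with probability at least $1-e^{-\nu_b/3}\ge\nu_b/4$. It meets both parts, and hence collides, with probability at least $\nu_b^2/16$. Different bins of one channel are disjoint, so these events are independent and

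$$p_l\ge1-e^{-s/16}\ge s/17.\tag{9}$$

By (8) and (9), $1\le3\|\mathbf A_l\mathbf x\|_2+17p_l$. Let $m_l$ be the sum of $|x_v|$ over the resonant bins of channel $l$. Then $\|\mathbf A_l\mathbf x\|_2\le\|\mathbf A_l^\circ\mathbf x\|_2+m_l$, and $\sum_lm_l\le\|\mathbf x\|_1$ by (H1). Summing over $l$ and using (7),

$$L\le3\sum_l\|\mathbf A_l^\circ\mathbf x\|_2+3\|\mathbf x\|_1+34\|\mathbf x\|_1.\qquad∎$$

Now suppose in addition that $\mathbf x$ has at most $2K$ nonzero entries and that Lemma 1 applies with $\gamma>0$. Then $\|\mathbf x\|_1\le\gamma^{-1}\sqrt{2K}\sum_l\|\mathbf A_l^\circ\mathbf x\|_2$. Lemma 3 and the Cauchy–Schwarz inequality give

$$\boxed{\ \|\mathbf x\|_2\le\Big(3+\frac{37\sqrt{2K}}\gamma\Big)\Big(\frac1L\sum_l\|\mathbf A_l^\circ\mathbf x\|_2^2\Big)^{1/2}.\ }\tag{10}$$

### B. Sub-Problem: Robust Range Unfolding

*Proof of Theorem 2(b).* Take $\mathcal R_l=F_l\mathbb Q$. A bin is then resonant exactly when its node is a root of unity. Independence gives (5).

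Independence also gives (H2). For each channel in which $T$ collides, join one colliding pair by an edge. A cycle in the resulting multigraph would give a nontrivial integer relation among the rates. So there are at most $|T|$ edges.

Fix $l$, and let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_m)$ list the nodes of the bins that meet $\operatorname{supp}\mathbf x$. The closure $G$ of $\{\boldsymbol\zeta^n:n\in\mathbb Z\}$ is a closed subgroup of a torus. Its identity component $G_0$ therefore has finite index, say $q$. By (3), there is a continuous function $u:G\to\mathbb R$ with

$$d(\tau_l+n/F_l)=2\lambda_l\,u(\boldsymbol\zeta^n).$$

Since $\sup_n|e_l[n]|<\lambda_l$, every value of $u$ on $G$ is at distance less than $1/2$ from $\mathbb Z$. The nearest integer to $u$ is thus continuous, and hence constant on each coset of $G_0$. As $\boldsymbol\zeta^q\in G_0$, the sequence $d(\tau_l+n/F_l)-e_l[n]$ has period $q$.

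It follows that $e_l$ is a finite exponential sum whose coefficients differ from those in (3) only at roots of unity. Its mean square is at least $\|\mathbf A_l^\circ\mathbf x\|_2^2$. Now apply (10) with $\gamma=(L-\log_2(2K))/4$ from Lemma 2, and note that $148\sqrt2<210$. ∎

### C. The Converse: Masking a Strong Tone

We give each channel a group of weak tones that cancels a fixed strong tone in that channel. In the other channels these weak tones add incoherently and carry little power.

*Proof of Theorem 2(a).* All signals below are scaled so that the moduli of their coefficients sum to less than $\min_l\lambda_l$. No folding then occurs, and the scaling does not change $\|d\|/\varepsilon$.

A single real tone of frequency $f$, with $2f/F_l\notin\mathbb Z$ for all $l$, has $\varepsilon=\|d\|$. So $\kappa\ge1$, which settles the case $K\le2L$. Otherwise put $s=\lfloor(K-1)/(2L)\rfloor\ge1$. Then $K\le2L(s+1)\le4Ls$.

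Group the channels whose rates have rational ratios. In each group, replace all rates by a common integer multiple, keep the delays, and discard repeated grids. This yields at most $L$ grids $\Lambda_i=\theta_i+\Phi_i^{-1}\mathbb Z$, and every channel is contained in one of them. Any two of these grids either are disjoint with equal rates, or have an irrational ratio of rates.

Choose integers $a_{i,k}$ independently and uniformly from $\{1,\dots,J\}$, and set

$$p(t)=1-\sum_iD_i(t),\qquad D_i(t)=\frac1s\sum_{k=1}^s\cos\big(2\pi a_{i,k}\Phi_i(t-\theta_i)\big).$$

Consider a channel contained in $\Lambda_i$, with sampling instants $t_n$. There $D_i(t_n)=1$, so $p(t_n)=-\sum_{i'\ne i}D_{i'}(t_n)$. The variance of this sum is at most $L/s$. Hence

$$\mathbb E\,p(t_n)^2\le\frac Ls+L\sum_{i'\ne i}\phi_J\big(\Phi_{i'}(t_n-\theta_{i'})\big)^2,\qquad\phi_J(\xi)=\frac1J\sum_{a=1}^J\cos(2\pi a\xi).$$

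Modulo $1$, the argument of $\phi_J$ is either a nonzero constant or an irrational rotation in $n$. In the first case the term tends to $0$ as $J\to\infty$. In the second, its average over $n$ is $1/(2J)$.

All these time averages exist, and they commute with the expectation, which is a finite sum. For large $J$, some choice of the $a_{i,k}$ therefore makes the mean square of $p$, averaged over the channels, at most $2L/s$.

The signal $p$ has mean $1$ and at most $2sL+1\le K$ exponentials. Take $f_0$ larger than all its frequencies and put $d(t)=p(t)\cos(2\pi f_0t)$. This signal has zero mean and at most $K$ real tones, so it is a difference of two signals in $\mathcal S_K$. Its coefficients at $\pm f_0$ equal $1/2$, and $|d|\le|p|$. Thus

$$\kappa^2\ge\frac{1/2}{2L/s}=\frac s{4L}\ge\frac K{16L^2}.\qquad∎$$

For general rates, the bandwidth of this example depends on the front-end. For independent rates one may take $a_{i,k}=k$, which gives $p$ the mean square $(L-1)/(2s)$ in every channel. With $f_0=(s+1)\max_lF_l$, the example then lies in the band $|f|\le K\max_lF_l$.

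## IV. Sub-Nyquist USF Spectral Estimation from Finite Records

Theorem 2 uses unlimited records and exactly independent rates. We now remove both idealizations for signals with a known band and dynamic range. All channels use the same threshold $\lambda$.

**Signal Class.** Fix a maximal rate $f_s$, an integer $U\ge2$, a dynamic range $A\ge1$ and a tolerance $\delta\in(0,1)$. Let $\mathcal S_K(U,A)$ consist of the signals in $\mathcal S_K$ with

$$f_s/U\le|f_k|\le Uf_s,\qquad\sum_k|c_k|\le A\lambda.$$

The frequencies need not be separated or lie on a grid.

**Design Parameters.** Let $L\ge8\log_2(4K)$. Let $r$ and $D$ be the least positive integers such that

$$\binom{\lceil L/4\rceil}r>2K,\qquad2^D>(9AD)^{4K}.\tag{11}$$

The value $\lfloor\log_2(4K)\rfloor$ satisfies the first inequality because $\binom{2k}k\ge2^k$. So $r$ exists and $r\le\log_2(4K)$. Put

$$R=(25UL)^{2r+4}D^{10},\qquad M=2PR,$$

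where $P$ is the least integer with $P\ge2D$ and $12(8PR)^{D+1}\le\delta\pi^P$.

Choose the unit of time so that $f_s=2R$. We use the window

$$w(t)=c\left(\frac{\sin(\pi t/P)}{\pi t/P}\right)^P,$$

with $c>0$ chosen so that $\|w\|_{L^2}=1$. Since $w\ge c/2$ on $[-\frac12,\frac12]$, we have $c\le2$. The transform $\widehat w$ is continuous and vanishes outside $(-\frac12,\frac12)$.

**Theorem 3.** *Draw the rates $F_l$ independently and uniformly from the integers in $[R,2R]$, and set $\tau_l=0$ and $\lambda_l=\lambda$. With probability at least $0.99$, the following holds simultaneously for all $g,\tilde g\in\mathcal S_K(U,A)$. If $|e_l[n]|\le\lambda/D$ for all $l$ and all $|n|\le M$, then*

$$\|w\cdot(g-\tilde g)\|_{L^2}\le\Big(3+\frac{210\sqrt K}L\Big)(\varepsilon_w+\delta\lambda),\tag{12}$$

*where*

$$\varepsilon_w^2=\frac1L\sum_l\frac1{F_l}\sum_{|n|\le M}w(n/F_l)^2\,e_l[n]^2.$$

The following lemma replaces the compactness argument of Section III-B. For a monic polynomial $p$, write $\mathfrak m(p)=\prod_{p(\alpha)=0}\max(1,|\alpha|)$ for its Mahler measure. We use the theorem of Blanksby and Montgomery [21]: a monic irreducible $p\in\mathbb Z[X]$ of degree $k$, which is neither $X$ nor cyclotomic, satisfies

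$$\mathfrak m(p)\ge1+\frac1{52k\ln(6k)}.$$

In particular, $\ln\mathfrak m(p)\ge1/(208k^2)$.

**Lemma 4.** *Let $u[n]=\sum_ia_i\zeta_i^n$ have at most $2K$ terms, with $|\zeta_i|=1$ and $\sum_i|a_i|\le A$. Let $M\ge500D^4$. Suppose that integers $z[n]$ satisfy $|u[n]-z[n]|\le1/(2D)$ for $|n|\le M$. Then $z$ extends to all of $\mathbb Z$ as*

$$z[n]=\sum_\omega Q_\omega(n)\,\omega^n,$$

*where each $\omega$ is a root of unity of order at most $2D^2$ and each $Q_\omega$ is a polynomial of degree less than $D$. Moreover, $|z[n]|\le(4|n|)^D$ for $n\ne0$.*

*Proof.* On the record, $|z[n]|\le A+1\le2^D$. Let $\mathsf S$ denote the forward shift.

*An integer annihilating filter.* Evaluate the $2^D$ polynomials of degree less than $D$ with coefficients in $\{0,1\}$ at the nodes $\zeta_i$. Each value lies in one of at most $(9AD)^2$ squares of side $1/(4A)$. By (11), two of the polynomials fall in the same square at every node.

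Their difference $h\ne0$ has coefficients in $\{0,\pm1\}$ and satisfies $|h(\zeta_i)|<1/(2A)$. After dividing by a power of $X$ and adjusting the sign, $h$ is monic and $h(0)=\pm1$. Wherever the filter lies within the record,

$$|(h(\mathsf S)z)[n]|<\frac12+D\cdot\frac1{2D}=1,$$

so this integer is zero. The recurrence extends $z$ to a two-sided integer sequence. Its minimal annihilating polynomial $\mu$ is a monic divisor of $h$ in $\mathbb Z[X]$. Since $z$ is rational, $\mu$ is also minimal over $\mathbb C$.

*Only roots of unity occur.* Suppose that $\mu$ has a monic irreducible factor $p$ that is not cyclotomic. For each root $\alpha$ of $p$, put

$$\mu_\alpha(X)=\frac{\mu(X)}{X-\alpha},\qquad\beta_\alpha=\mu_\alpha(\mathsf S)z.$$

Then $\beta_\alpha[n]=\alpha^n\beta_\alpha[0]$, and $\beta_\alpha[0]\ne0$ by minimality. The numbers $\beta_\alpha[0]$ are the values of one integer polynomial at the roots of $p$. Their product is therefore a nonzero integer.

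The moduli of the coefficients of $\mu_\alpha$ sum to at most $2^D\mathfrak m(h)\le2^DD\le4^D$. Hence $|\beta_\alpha[n]|\le8^D$ for $0\le n\le M-D$. Using $n=M-D$ when $|\alpha|>1$, and $n=0$ otherwise, we get

$$1\le\prod_\alpha|\beta_\alpha[0]|\le8^{D^2}\,\mathfrak m(p)^{-(M-D)}.$$

This is impossible, because $(M-D)\ln\mathfrak m(p)\ge499D^2/208>D^2\ln8$.

So every root of $\mu$ is a root of unity. Its order $q$ satisfies $\sqrt{q/2}\le\varphi(q)\le D$, where $\varphi$ is Euler's function. This gives the stated form of $z$.

*Growth.* For $n\ge1$, expand $X^n\bmod\mu$ in the Newton basis at the roots of $\mu$. The divided difference of order $i$ has modulus at most $\binom ni$. The moduli of the coefficients of the remainder therefore sum to at most $\sum_{i<D}\binom ni2^i\le(2n)^D$. Thus $|z[n]|\le(4n)^D$. Reversing time gives the bound for negative $n$. ∎

*Proof of Theorem 3.*

**i) Choice of Rates.** Let $V=\{v\in\mathbb Z:R/U\le|v|\le3UR\}$. The bins of channel $l$ are the classes modulo $F_l$. Put $H=2D^2$. A bin is resonant if its elements lie within distance $2$ of the set

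$$\{aF_l/q:a\in\mathbb Z,\ 1\le q\le H\}.$$

We need three properties of the rates: (H1), (H2) and the absence of short integer relations.

If (H1) fails, then $|aF_l/q-a'F_{l'}/q'|\le4$ for some $l\ne l'$, some $q,q'\le H$ and some $0<|a|,|a'|\le4UH$. Given these indices and $F_{l'}$, at most $9H$ values of $F_l$ satisfy the inequality. The failure probability is at most

$$L^2H^2(8UH)^2\cdot9H/R<10^{-3}.$$

For (H2), only sets of size $k\le L/2$ matter. A nonzero difference of points in $V$ has at most $6U$ divisors in $[R,2R]$. So a fixed such set collides in a given channel with probability at most $3UL^2/R$, independently across channels. Since $|V|\le6UR$, the failure probability is at most

$$\sum_{k\ge1}(6UR)^kL^{2k}\Big(\frac{3UL^2}R\Big)^{2k}=\sum_{k\ge1}\Big(\frac{54U^3L^6}R\Big)^k<10^{-3}.$$

The third property is the following.

> **(H3)** There is no nontrivial integer relation $\sum_la_lF_l=0$ with at most $2r$ nonzero coefficients, all of modulus at most $12U$.

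There are at most $(25UL)^{2r}$ candidate relations, and each holds with probability at most $1/R$. So (H3) also fails with probability below $10^{-3}$. From now on, assume all three properties.

**ii) Domain Unfolding.** We claim that every nonempty $S\subset V$ with $|S|\le2K$ has a point that shares a bin with other points of $S$ in fewer than $L/4$ channels.

Suppose not. Starting from a fixed $v_0\in S$, take $r$ steps, each to a different point of $S$ in the same bin of a channel not yet used. At step $i=0,\dots,r-1$, at least $\lceil L/4\rceil-i$ channels are available. These walks therefore use at least $\binom{\lceil L/4\rceil}r$ different sets $I$ of channels.

Each walk ends at $v_0+\sum_{l\in I}a_lF_l$ with $0<|a_l|\le6U$. By (H3), different sets $I$ give different endpoints. Then (11) gives $|S|>2K$, a contradiction.

Removing such a point lowers $\Delta(S)$ by less than $L/4$. By induction, $\Delta(S)\le L|S|/4$. From (4),

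$$\Psi(S)\ge\frac L2|S|-|S|\ge\frac L4|S|.$$

Hence (10) holds on $V$ with $\gamma=L/4$.

**iii) Range Unfolding.** Fix $l$ and write $F=F_l$. Apply Lemma 4 to $u[n]=d(n/F)/(2\lambda)$ and the integers $z[n]=u[n]-e_l[n]/(2\lambda)$, $|n|\le M$. Using the extension of $z$, define

$$\bar e_l[n]=2\lambda(u[n]-z[n]),\qquad n\in\mathbb Z.$$

This equals $e_l[n]$ on the record. For $|n|>M$,

$$|w(n/F)|\le2\pi^{-P}(M/|n|)^P,\qquad|\bar e_l[n]|\le4\lambda(4|n|)^D.$$

Since $P\ge D+1$ and $\sum_{|n|>M}(M/n)^2\le2M$, the choice of $P$ gives

$$\Big(\frac1F\sum_{|n|>M}w(n/F)^2\,\bar e_l[n]^2\Big)^{1/2}\le12\lambda\pi^{-P}(4M)^{D+1}\le\delta\lambda.\tag{13}$$

For $\theta\in[0,1)$, define $\mathbf x_\theta$ by $x_\theta[v]=\widehat{wd}(v+\theta)$, $v\in\mathbb Z$. Each frequency of $d$ contributes to at most one index $v$, which lies within $3/2$ of that frequency. So $\mathbf x_\theta$ has at most $2K$ nonzero entries, all in $V$. By Poisson summation,

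$$\sum_{v'\equiv v\ (\mathrm{mod}\ F)}x_\theta[v']=\frac1F\sum_nw(n/F)\,d(n/F)\,e^{-\jmath2\pi(v+\theta)n/F}.\tag{14}$$

By Lemma 4, $w(n/F)z[n]$ is a linear combination of samples of functions $t^iw(t)e^{\jmath2\pi(a/q)Ft}$ with $i<D$ and $q\le H$. Each of these decays at least like $|t|^{-2}$ and has its spectrum within $1/2$ of $aF/q$. So $z$ contributes nothing to (14) when the bin of $v$ is non-resonant. For those bins we may replace $d(n/F)$ by $\bar e_l[n]$. Parseval's identity then gives

$$\int_0^1\|\mathbf A_l^\circ\mathbf x_\theta\|_2^2\,d\theta\le\frac1F\sum_{n\in\mathbb Z}w(n/F)^2\,\bar e_l[n]^2.\tag{15}$$

Finally, $\|wd\|_{L^2}^2=\int_0^1\|\mathbf x_\theta\|_2^2\,d\theta$. Apply (10) to each $\mathbf x_\theta$, square, and integrate. Equations (13) and (15) yield (12). ∎

**Record Length.** We have $D=O(K\log(2KA))$ and $P=O(D\log R+\log(1/\delta))$. If $L\ge K^\alpha$ for a fixed $\alpha>0$, then $r$ is bounded in terms of $\alpha$. The record length $2M+1$ is then polynomial in $K$, $L$, $U$, $\log A$ and $\log(1/\delta)$. This includes the range $L\asymp\sqrt K$ in which the gain is constant. For smaller $L$, the length contains a factor $(UL)^{O(\log K)}$. The exponents have not been optimized.

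**Bit Budget.** By Poisson summation, the weights $w(n/F_l)^2/F_l$ sum to $1$ over $n\in\mathbb Z$, so $\varepsilon_w\le\max|e_l[n]|$. Quantize the modulo samples uniformly with

$$B\ge\log_2(2D)=\log_2K+\log_2\log(2KA)+O(1)$$

bits, and take $\delta=2^{-B}$. Any two signals in $\mathcal S_K(U,A)$ with the same codes then satisfy

$$\|w\cdot(g-\tilde g)\|_{L^2}\le3\lambda2^{-B}\Big(3+\frac{210\sqrt K}L\Big).$$

The dynamic range enters the required bit depth only through $\log\log A$. By comparison, unfolding each sample separately from two thresholds needs on the order of $\log A$ bits, simply to distinguish the possible fold counts.

**Frequency Estimates.** The left side of (12) is the $L^2$ distance between the two windowed spectra. Suppose that $f_k$ is at least $f_s/(2R)$ from the other frequencies of $g$, and that $|c_k|$ exceeds the right side of (12). Then $\tilde g$ has a frequency within $f_s/(2R)$ of $f_k$, since otherwise the peak at $f_k$ alone would violate (12). Such a tone is therefore located at its true frequency and cannot be replaced by an alias.

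## V. Conclusion

For real, zero-mean signals with $K$ unrestricted frequencies, uniqueness takes exactly $\lfloor\log_2K\rfloor+2$ uniform channels. With unlimited records and peak noise below half the threshold, a noise gain independent of $K$ takes order $\sqrt K$ channels. Once $L\ge2\log_2(2K)$, the optimal gain is $\Theta(1+\sqrt K/L)$. The lower bounds hold for ideal linear converters, while the upper bounds hold for modulo converters with a single threshold. Amplitude folding thus changes neither the channel count nor the order of the gain.

Three questions remain open. Theorem 1 uses $O(K\log K)$ samples in total, and we do not know whether $O(K)$ suffice with the same number of channels. The converse in Theorem 2 does not rule out better gains from commensurate rates tailored to a prescribed band. Finally, an efficient algorithm for finding a consistent estimate from single-threshold data is still needed.

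## References

[1] R. Guo, Y. Zhu and A. Bhandari, "Sub-Nyquist USF spectral estimation: $K$ frequencies with $6K+4$ modulo samples," *IEEE Trans. Signal Process.*, vol. 72, pp. 5065–5076, 2024.

[2] A. Bhandari, F. Krahmer and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, pp. 3827–3839, 2021.

[3] V. Pavlíček, R. Guo and A. Bhandari, "Bits, channels, frequencies and unlimited sensing: Pushing the limits of sub-Nyquist Prony," in *Proc. EUSIPCO*, 2024, pp. 2462–2466.

[4] Y. Gong, L. Gan and H. Liu, "Multi-channel modulo samplers constructed from Gaussian integers," *IEEE Signal Process. Lett.*, vol. 28, pp. 1828–1832, 2021.

[5] R. Guo and A. Bhandari, "Asynchronous multi-channel USF: Modified CRT for modulo unfolding," arXiv:2606.21012.

[6] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425.

[7] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996.

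[8] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[9] A. Cuyt and W.-s. Lee, "How to get high resolution results from sparse and coarsely sampled data," arXiv:1710.09694.

[10] M. Fleyer, A. Rosenthal, A. Linden and M. Horowitz, "Multirate synchronous sampling of sparse multiband signals," arXiv:0806.0579.

[11] X.-G. Xia, "On estimation of multiple frequencies in undersampled complex valued waveforms," *IEEE Trans. Signal Process.*, vol. 47, 1999.

[12] J. Bailey, M. A. Iwen and C. V. Spencer, "On the design of deterministic matrices for fast recovery of Fourier compressible functions," arXiv:1105.6138.

[13] J. Matoušek, A. Přívětivý and P. Škovroň, "How many points can be reconstructed from $k$ projections?" *SIAM J. Discrete Math.*, vol. 22, 2008.

[14] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

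[15] V. Guruswami, P. Manohar and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of random sparse biregular matrices," in *Proc. Computational Complexity Conf.*, 2022.

[16] B. Lund and A. Potukuchi, "On the list recoverability of randomly punctured codes," in *Proc. APPROX/RANDOM*, 2020.

[17] M. L. Fredman and J. Komlós, "On the size of separating systems and families of perfect hash functions," *SIAM J. Algebraic Discrete Methods*, vol. 5, 1984.

[18] R. Salem, *Algebraic Numbers and Fourier Analysis*. D. C. Heath, 1963.

[19] S. Hart, "A note on the edges of the $n$-cube," *Discrete Math.*, vol. 14, 1976. See also L. H. Harper, "Optimal assignments of numbers to vertices," *J. SIAM*, vol. 12, 1964.

[20] A. Baker, *Transcendental Number Theory*. Cambridge University Press, 1975, ch. 2.

[21] P. E. Blanksby and H. L. Montgomery, "Algebraic integers near the unit circle," *Acta Arith.*, vol. 18, pp. 355–369, 1971.
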